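# Spectral-Norm-Constrained Networks Approximate Every Lipschitz Map and Need Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the spectral norm of every layer is the standard way to build a neural network that is 1-Lipschitz in the Euclidean norm. Anil, Lucas and Grosse asked in 2019 whether such networks can approximate every 1-Lipschitz function. We prove that they can, also for vector-valued targets and with orthogonal weights. We then determine the depth required. Fix an input dimension $d\ge2$ and allow the product of the spectral norms to be a constant $B>1$. The optimal depth for uniform error $\varepsilon$ is $\log(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$ in each direction. The lower bound holds for unlimited width and an arbitrary 1-Lipschitz activation at each neuron, so no fixed depth is universal for any constant $B$. The proofs adapt an idea from the calibration analysis of Fujisawa and Futami: the effect of a Lipschitz post-processing can be measured by a Hilbert norm whose space is closed under it.

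## 1 Introduction

Networks with a guaranteed Lipschitz constant are used for adversarial robustness and in generative modeling [6, 16]. The guarantee is usually obtained one layer at a time, by combining 1-Lipschitz activations with weight matrices of spectral norm at most one. This constraint can remove expressive power. For example, constrained ReLU networks cannot approximate the absolute value [2].

Anil, Lucas and Grosse [2] therefore proposed sorting activations, the simplest of which is MaxMin. They proved universality for scalar functions when the hidden layers are constrained in the $\ell_\infty$ operator norm, and left the spectral norm as an open question. Neumayer et al. [18] studied the corresponding question for learnable spline activations without settling it. The known universality proofs take maxima and minima of subnetworks, which has two drawbacks: (1) feeding one input to two subnetworks costs a factor $\sqrt2$ in spectral norm; and (2) maxima and minima do not produce vector-valued maps that are 1-Lipschitz in the Euclidean norm.

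Our approach comes from calibration. Fujisawa and Futami [11] control the calibration error of regularized risk minimization by comparing a predictor with its Lipschitz post-processings inside one Hilbert space. Their example of a space closed under post-processing is the Sobolev space $H^1$ of the Laplace kernel on the line. The same comparison suits spectrally constrained networks. Each neuron is a post-processing, and a matrix of spectral norm one cannot increase a sum of squared Hilbert norms, whatever its size. We obtain three results.

First, spectrally constrained MaxMin networks approximate every 1-Lipschitz map between Euclidean spaces (Theorem 1). The proof writes an arbitrary decrease of pairwise distances as the decrease caused by one post-processing of some auxiliary features.

Second, if the product of the spectral norms may be a constant $B>1$, then depth $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ suffices in every fixed dimension (Theorem 2).

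Third, already in the plane, the depth $L$ must satisfy $LB^2=\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ (Theorem 4). For this we extend the $H^1$ seminorm of a line to a Hilbert seminorm on the square. One post-processing increases it only slightly, but it is large on a suitable 1-Lipschitz function (Theorem 3).

Thus the layerwise spectral constraint excludes no Lipschitz map, but it imposes a cost in depth that neither width nor learnable activations can remove.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of the linear part of an affine map. The operations $|w|$ and $w_\pm=\max(\pm w,0)$ and the inequality $w\ge0$ are coordinatewise. We use Kirszbraun's theorem [12]: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ extends to $\mathbb R^d$ with the same Lipschitz constant.

### 2.1 Lipschitz Networks

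**Definition 1 (Network and budget).** A *network of depth $L$* is a map
$$N=A_L\circ H_L\circ A_{L-1}\circ\cdots\circ H_1\circ A_0 .$$
The $A_l$ are affine maps between Euclidean spaces of arbitrary finite dimension. Each $H_l$ applies a 1-Lipschitz function $\mathbb R\to\mathbb R$ to each coordinate, and these functions may all differ. The *budget* of $N$ is $\prod_l\|A_l\|$. We call $N$ *nonexpansive* if all $\|A_l\|\le1$, and *folding* if every activation is the absolute value.

The budget bounds the Lipschitz constant of $N$. A *MaxMin network* instead applies $(a,b)\mapsto(\max(a,b),\min(a,b))$ to disjoint pairs of coordinates. In the orthonormal coordinates $(a\pm b)/\sqrt2$ this map is $(s,t)\mapsto(s,|t|)$, so Definition 1 covers MaxMin networks.

Conversely, MaxMin sends $(t,-t)/\sqrt2$ to $(|t|,-|t|)/\sqrt2$. Hence every folding network is a MaxMin network with the same depth and layer norms. We prove upper bounds for folding networks and lower bounds for all networks.

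### 2.2 Quadratic Forms and Post-Processing

By a *form* we mean a positive semidefinite quadratic form $Q$ on real functions that vanishes on constants. For $F=(f_1,\dots,f_p)$ put $Q(F)=\sum_iQ(f_i)$, the trace of the Gram matrix of the $f_i$. Then for every affine map $A$,
$$Q(A\circ F)\le\|A\|^2Q(F).\tag{1}$$

A *post-processing* of $f$ is a function $h\circ f$ with $h$ 1-Lipschitz. Post-processing does not increase the $H^1$ form $\int f'^2$, nor the two-point forms
$$Q_{x,y}(f)=(f(x)-f(y))^2 .$$
For the absolute value the decrease is explicit. If $u,v\ge0$ and $uv=0$, then $|u-v|=u+v$ and
$$Q_{x,y}(u-v)-Q_{x,y}(|u-v|)=4\big(u(x)v(y)+u(y)v(x)\big).\tag{2}$$
This is the identity behind the Beurling–Deny criterion [3]. On a finite set, that criterion says that the forms never increased by post-processing are exactly the nonnegative combinations of the $Q_{x,y}$, called Dirichlet forms.

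## 3 Post-Processing and the Expressive Power of Lipschitz Networks

We prove universality in Section 3.1, and bound the depth from above and below in Sections 3.2 and 3.3. Table 1 collects the results.

**Table 1.** Approximation of 1-Lipschitz maps on $[0,1]^d$ to error $\varepsilon$, for fixed $d\ge2$.

| Budget | Activation | Depth | Result |
|---|---|---|---|
| $B=1$ | MaxMin or absolute value | finite | Theorem 1 |
| fixed $B>1$ | MaxMin or absolute value | $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ | Theorem 2 |
| any $B$ | any, as in Definition 1 | $\Omega(B^{-2}\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ | Theorem 4 |

### 3.1 Universality under the Spectral Norm

**Networks on a finite set:** Fix a finite set $X\subset\mathbb R^d$, and let $\mathrm{id}$ be its inclusion in $\mathbb R^d$. For maps $F,G$ from $X$ to Euclidean spaces, write $F\to_LG$ if a nonexpansive folding network of depth $L$ sends $F(x)$ to $G(x)$ for every $x\in X$. We use four rules.

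- **(R1)** Arrows compose and their depths add. Also $F\to_1F$, because $|t+c|-c=t$ on a finite set when $c$ is large.
- **(R2)** If $F\to_LG$ and $F'\to_LG'$, then $(F,F')\to_L(G,G')$, by using block-diagonal weights. Also $cF\to_LcG$ for $c\ge0$, by scaling the biases.
- **(R3)** If $Q_{x,y}(F)=Q_{x,y}(G)$ for all $x,y$, then $F\to_0G$. Indeed, $F(x)\mapsto G(x)$ extends to an isometry between the affine hulls, which we precede by an orthogonal projection.
- **(R4)** The maps $G:X\to\mathbb R^m$ with $F\to_LG$ form a convex set. For convex weights $p_i$, we have $F\to_0(\sqrt{p_i}F)_i\to_L(\sqrt{p_i}G_i)_i\to_0\sum_ip_iG_i$.

**Reusing auxiliary features:** The next lemma turns Eq. (2) into a layer. The layer needs auxiliary features but returns them unchanged, so a small multiple of them can serve many times.

**Lemma 1.** Suppose that $u,v:X\to[0,\infty)^k$ satisfy
$$Q_{x,y}(F)-Q_{x,y}(G)=u(x)\cdot v(y)\qquad\text{for all }x,y\in X.$$
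Put $\Gamma=(u+v)/\sqrt8$. Then $(F,\Gamma/\sqrt s)\to_sG$ for every integer $s\ge1$.

*Proof.* Taking $x=y$ shows that $u_iv_i=0$ for each coordinate $i$. So $w=(u-v)/\sqrt8$ satisfies $|w|=\Gamma$. Since $u(x)\cdot v(y)$ is symmetric in $x$ and $y$, Eq. (2) gives
$$Q_{x,y}(w)-Q_{x,y}(\Gamma)=Q_{x,y}(F)-Q_{x,y}(G).$$
By (R3), $(F,\Gamma)\to_0(G,w)\to_1(G,\Gamma)$.

Now split $F$ isometrically into $s$ copies of $F/\sqrt s$. Convert one copy per layer into $G/\sqrt s$, using the same $\Gamma/\sqrt s$ each time and passing the other coordinates through. Finally, discard $\Gamma/\sqrt s$ and merge the $s$ copies of $G/\sqrt s$ into $G$. ∎

**Theorem 1.** Let $K\subset\mathbb R^d$ be compact and let $\varphi:K\to\mathbb R^m$ be 1-Lipschitz. For every $\varepsilon>0$ there is a nonexpansive folding network $N$ with $\sup_K\|N-\varphi\|\le\varepsilon$. If $K$ is finite and $\varphi$ has Lipschitz constant less than one, we can take $N=\varphi$ on $K$.

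Moreover, $N$ can be written as a MaxMin network whose first weight matrix has orthonormal columns, whose last has orthonormal rows, and whose other weight matrices are orthogonal.

*Proof.* First let $K=X$ be finite and let $\varphi$ be $\lambda$-Lipschitz with $0<\lambda<1$. Then
$$D(x,y)=\lambda^2\|x-y\|^2-\|\varphi(x)-\varphi(y)\|^2\ge0 .$$
So Lemma 1 applies to $F=\lambda\,\mathrm{id}$ and $G=\varphi$, with $u(x)=(\mathbf 1\{z=x\})_{z\in X}$ and $v(y)=(D(z,y))_{z\in X}$.

Every map on $X$ is computed by a folding network of depth one with some finite budget: project $X$ injectively to a line and interpolate piecewise linearly. After rescaling, this gives $\mathrm{id}\to_1c\,\Gamma$ for some $c>0$. For an integer $s\ge1/(c^2(1-\lambda^2))$ we obtain
$$\mathrm{id}\to_0\big(\lambda\,\mathrm{id},\sqrt{1-\lambda^2}\,\mathrm{id}\big)\to_1\big(\lambda\,\mathrm{id},\Gamma/\sqrt s\big)\to_s\varphi .$$

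For general $K$, choose $\lambda<1$ with $(1-\lambda)\sup_K\|\varphi\|\le\varepsilon/2$, and interpolate $\lambda\varphi$ on a finite $\varepsilon/4$-net. Both $N$ and $\varphi$ are 1-Lipschitz, so the error on $K$ is at most $\varepsilon$. The orthogonal form follows by a dilation (Appendix A.1). ∎

Theorem 1 answers the question of [2]. It also covers spline activations, since the absolute value is a spline with one knot.

### 3.2 Controlling the Depth

The depth in Theorem 1 is governed by the budget needed to compute $\Gamma$. We reduce it with two lemmas. In both, $X\subset\mathbb R^d$ has diameter at most $1$, and its points are at distance at least $2^{-J}$ from each other, for an integer $J\ge2$.

The first lemma provides auxiliary features with a small Lipschitz constant.

**Lemma 2.** Let $\varphi:X\to\mathbb R^m$ be $\lambda$-Lipschitz with $\lambda<1$. There are $k$ and $u,v:X\to[0,\infty)^k$ such that
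$$\|x-y\|^2-\|\varphi(x)-\varphi(y)\|^2=u(x)\cdot v(y)\qquad\text{for all }x,y\in X,$$
and $u+v$ is $\sqrt{C_{d,\lambda}J}$-Lipschitz.

The second computes any Lipschitz map with a moderate loss of amplitude.

**Lemma 3.** Every 1-Lipschitz $\psi:X\to\mathbb R^m$ satisfies $\mathrm{id}\to_{J+2d+2}\psi/(C_dJ)$.

Neither constant depends on $m$. The auxiliary features for one target can therefore be treated as another target, and the loss in Lemma 3 can be removed recursively.

**Theorem 2.** For every $d\ge1$ and $B>1$ there is a constant $C_{d,B}$ with the following property. For all $m\ge1$ and $0<\varepsilon\le1/100$, every 1-Lipschitz $\varphi:[0,1]^d\to\mathbb R^m$ is within uniform distance $\varepsilon$ of a folding network with budget at most $B$ and depth at most
$$C_{d,B}\,\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon .$$

*Proof outline.* Work on a grid with $J=O(\log\frac1\varepsilon)$. Suppose that $\sqrt e\,\psi$ can be computed for every 1-Lipschitz $\psi$. Apply this to the features of Lemma 2, and then use Lemma 1 for $O(J)$ further layers. This doubles $e$. Lemma 3 starts the recursion at $e=\Omega(J^{-2})$, so $O(\log J)$ rounds suffice. Appendices A.2–A.4 give the full proofs.

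### 3.3 Lower Bound from a Form That Is Stable under Post-Processing

**Why exact contraction is not enough:** By Eq. (1), a form that post-processing never increases is never increased by a nonexpansive network. This gives no lower bound, because a Dirichlet form already satisfies $Q(\varphi)\le Q(\mathrm{id})$ for every 1-Lipschitz $\varphi$. We need a form that grows slowly under post-processing and is large on some Lipschitz function.

**The forms:** Fix an even integer $J\ge2$ and put
$$\Delta_j=J^{-3(j-1)},\qquad\delta_j=\Delta_j/J,\qquad y_j=2\delta_j .$$
The *windows of level $j$* are the intervals of length $\Delta_j$ that partition $[0,1]$. Let $f$ be Lipschitz on $[0,1]^2$. For a window $I=[\alpha,\beta]$ of level $j\le J$, set $z_i=f(\alpha+i\delta_j,y_j)$ for $0\le i\le J$, and define
$$S_I(f)=\frac1{\delta_j}\sum_{i=1}^J(z_i-z_{i-1})^2-\frac{(z_J-z_0)^2}{\Delta_j}=\frac1{\delta_j}\sum_{i=1}^J\Big(z_i-z_{i-1}-\frac{z_J-z_0}J\Big)^2,$$
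$$T_I(f)=\frac{\Delta_j}{y_j^2}\Big[(z_0-f(\alpha,0))^2+(z_J-f(\beta,0))^2\Big].$$
With sums over all windows of levels $1,\dots,J$, put
$$S(f)=\sum_IS_I(f),\qquad E(f)=\int_0^1(\partial_1f(t,0))^2\,dt+\frac1J\sum_IT_I(f).$$

The form $S$ measures oscillation on $J$ horizontal lines, with a different range of scales on each line. The form $E$ is the $H^1$ form of the base line, plus terms that tie the other lines to it.

**Theorem 3.** For every Lipschitz $f:[0,1]^2\to\mathbb R$ and every 1-Lipschitz $h:\mathbb R\to\mathbb R$,
$$E(h\circ f)\le E(f),\qquad S(h\circ f)\le S(f)+60\,E(f).$$

*Proof outline.* New oscillation in a window requires $h$ to be non-affine on the range of $f$ over that window. The line at height $y_j$ is much closer to the base line than the window is long, so this range is almost a range of $f(\cdot,0)$. On the base line, departures from affinity at different scales share one total, which is bounded by the $H^1$ form. Appendix A.5 gives the full proof.

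The constant does not depend on $J$, although $S$ sums over $J$ levels. A Lipschitz function of two variables can oscillate at all $J$ levels, and this yields the lower bound.

**Theorem 4.** For every even $J\ge2$ there is a 1-Lipschitz $\varphi:[0,1]^2\to\mathbb R$ such that every network of depth $L$ and budget $B$ with $\sup|N-\varphi|\le J^{-3J}$ satisfies
$$LB^2\ge J/720 .$$

*Proof.* The two coordinate functions give $S(\mathrm{id})=0$ and $E(\mathrm{id})=3$. Let $F_l$ be the output of $A_l$, and let $B_l=\prod_{i\le l}\|A_i\|$. By Eq. (1), Theorem 3 and induction,
$$E(F_l)\le3B_l^2,\qquad S(F_l)\le180\,l\,B_l^2 .$$
Hence $S(N)\le180LB^2$.

Let $\varphi$ be the distance to the finite set of points $(2i\delta_j,y_j)$ in the square, where $i$ is an integer and $1\le j\le J$. The line at height $y_j$ is at distance at least $\delta_j$ from the lines at the other heights. So on each window of level $j$, the values $z_i$ of $\varphi$ alternate between $0$ and $\delta_j$.

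Since $J^{-3J}\le\delta_j/4$, consecutive increments $z_i-z_{i-1}$ of $N$ differ by at least $\delta_j$. Group the increments into $J/2$ consecutive pairs. Each pair contributes at least $\delta_j^2/2$ to the sum in the second formula for $S_I$, so $S_I(N)\ge\Delta_j/4$. Therefore $S(N)\ge J/4$. ∎

**Corollary 1.** Fix $d\ge2$ and $B>1$. Let $L^*(\varepsilon)$ be the least depth at which networks of budget at most $B$ approximate every 1-Lipschitz function on $[0,1]^d$ to error $\varepsilon$. For small $\varepsilon$,
$$\frac c{B^2}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le L^*(\varepsilon)\le C_{d,B}\,\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon ,$$
where $c>0$ is an absolute constant. The same bounds hold for MaxMin networks.

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 4 on a two-dimensional face of the cube, with the largest even $J$ such that $J^{-3J}\ge\varepsilon$. ∎

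In particular, for any fixed $L$ and $B$, the uniform closure of these networks misses some 1-Lipschitz function. The condition $d\ge2$ is necessary, since on the line every 1-Lipschitz function is a single neuron in the sense of Definition 1.

**Application to other layers:** Theorem 4 also covers the residual layers $x\mapsto x-2W^\top(Wx+b)_+$ with $\|W\|\le1$ of Meunier et al. [15]. Such a layer is a nonexpansive network of depth one. It applies the isometry $x\mapsto((I-W^\top W)^{1/2}x,Wx)$, then the activations $t\mapsto t-2(t+b_i)_+$ to the second block, and then the adjoint of the isometry. Sorting within groups of size $g$ takes at most $g$ rounds of pairwise comparisons, so Theorem 4 holds for GroupSort with $gL$ in place of $L$.

## 4 Related Work

**Universality of Lipschitz networks:** The theorem of Anil et al. [2] constrains the first layer in a $p\to\infty$ norm and the others in the $\ell_\infty$ operator norm. Tanielian and Biau [20] give depth and size bounds in that model, and Cohen et al. [7] obtain bounded depth with full sorting under non-Euclidean layer constraints. Eckstein [9] constrains the Lipschitz constant of the whole network and not of its layers. Murari et al. [17] prove density among scalar 1-Lipschitz functions for residual architectures, whose affine maps are not all constrained in the spectral norm. Neumayer et al. [18] compare the expressive power of spline and sorting activations under the spectral constraint. Theorem 1 imposes that constraint on every layer and allows any output dimension.

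**Limits on expressive power:** Prach and Lampert [19] exhibit limitations of MaxMin networks in one dimension and address them with a different activation. Zhang et al. [21] prove depth lower bounds for Boolean functions under $\ell_\infty$ constraints. Theorem 4 holds in the plane, for all coordinatewise activations and every budget. We know of no earlier bound of this kind.

**Closure under post-processing:** Błasiok et al. [4] assume a complexity measure that increases by a bounded amount under post-processing. Fujisawa and Futami [11] work with a squared Hilbert norm, and find that the Laplace space is closed under post-processing on the line but not in higher dimensions. Theorem 3 supplies a quadratic measure on the square with a bounded increase, built from the one-dimensional space. Superposition on Sobolev and Dirichlet spaces is a classical subject [10, 14]. Theorem 3 is in the spirit of the continuity theorem of Marcus and Mizel [14], and its summation over scales follows the principle of quantitative differentiation [8].

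**Geometric and analytic tools:** Brehm [5] extends contractions of finite sets to piecewise isometries, without a factorization into layers. Moving between two configurations by interpolating their squared distances in a higher dimension goes back at least to Alexander [1], and Lemma 1 follows such a path. The power series in the proof of Lemma 2 is a variant of Krivine's device for the Grothendieck inequality [13].

## 5 Conclusion and Limitation

Spectrally constrained networks approximate all 1-Lipschitz maps. For fixed $d\ge2$ and any fixed budget above one, the optimal depth is $(\log\frac1\varepsilon)^{1+o(1)}$. Both statements come from tracking how one post-processing changes a quadratic form.

The two depth bounds differ by a factor $(\log\log\frac1\varepsilon)^2$. At budget exactly one we prove universality and the lower bound, but we do not determine the optimal depth. We have not optimized the dependence on $d$, the constructions are very wide, and we make no claim about training. Theorem 4 does not cover sorting over groups of unbounded size.

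## A Proofs

### A.1 Proof of the Orthogonal Form in Theorem 1

Write $N$ as a nonexpansive MaxMin network, and pad the input and output with a zero coordinate if needed, so that all widths are even. For a weight matrix $W$ with $\|W\|\le1$, the matrix
$$\begin{pmatrix}W&(I-WW^\top)^{1/2}\\(I-W^\top W)^{1/2}&-W^\top\end{pmatrix}$$
is orthogonal. It sends $(z,0)$ to a vector whose first block is $Wz$.

Pad the input with enough zeros to give every layer a fresh zero block. In each layer, apply the matrix above to the active block and a fresh zero block, and apply the identity elsewhere. Add the bias to the first output block, which becomes the active block. The second output block is never used again.

Permute the coordinates so that MaxMin pairs stay within blocks. Unused zeros then remain zero, and the active block computes $N$. The first weight matrix is a zero padding followed by an orthogonal matrix. The last is an orthogonal matrix followed by a coordinate projection. ∎

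### A.2 Proof of Lemma 2

Extend $\varphi$ to $\mathbb R^d$, and put $D(x,y)=\|x-y\|^2-\|\varphi(x)-\varphi(y)\|^2$. Constants $C$ depend only on $d$ and $\lambda$.

**Step 1: a nonnegative factorization of $1+s\cdot t$.** On the ball of radius $1/2$ in any Euclidean space, let $\xi$ be a centered Gaussian process with covariance
$$-\log(1-s\cdot s')=\sum_{k\ge1}(s\cdot s')^k/k .$$
Define the positive random variables
$$U(s)=\exp\big(\xi(s)-\tfrac12\mathbb E\xi(s)^2\big),\qquad V(t)=\exp\big(-\xi(-t)-\tfrac12\mathbb E\xi(-t)^2\big).$$
The Gaussian moment formula gives
$$\mathbb E\,U(s)V(t)=1+s\cdot t,\qquad\mathbb E\,U(s)U(s')=\mathbb E\,V(s)V(s')=\sum_{k\ge0}(s\cdot s')^k .$$
Hence $\mathbb E\,U(s)^2\le4/3$, and
$$\mathbb E(U(s)-U(s'))^2=\sum_{k\ge1}\|s^{\otimes k}-s'^{\otimes k}\|^2\le\sum_{k\ge1}\frac{k^2}{4^{k-1}}\|s-s'\|^2\le3\|s-s'\|^2 .$$
The same bounds hold for $V$.

**Step 2: a pair of separated balls.** Fix $a\ne b$ in $\mathbb R^d$ and let $r=\|a-b\|$. Put $z(x)=(x,\varphi(x))$. Let $R$ change the sign of the last $m$ coordinates, and write $q(z,z')=z\cdot Rz'$. Set
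$$\zeta=z(a)-z(b),\qquad\alpha(x)=z(x)-z(a),\qquad\beta(y)=z(y)-z(b),\qquad D_0=D(a,b).$$
Then $(1-\lambda^2)r^2\le D_0\le r^2$. Expanding $q$ at $\zeta+\alpha-\beta$ gives
$$D(x,y)=D_0+\ell(x)+\ell'(y)-2q(\alpha(x),\beta(y)),$$
where $\ell=2q(\zeta,\alpha)+q(\alpha,\alpha)$ and $\ell'=-2q(\zeta,\beta)+q(\beta,\beta)$. Thus $D(x,y)=D_0(1+s(x)\cdot t(y))$ for
$$s=\Big(\frac{4\ell}{D_0},\ \frac14,\ \sqrt{2/D_0}\,\alpha\Big),\qquad t=\Big(\frac14,\ \frac{4\ell'}{D_0},\ -\sqrt{2/D_0}\,R\beta\Big).$$

If $\|x-a\|\le\kappa r$, then $\|\alpha\|\le\sqrt2\kappa r$ and $|\ell|\le(4\kappa+2\kappa^2)r^2$. The same estimates hold for $\beta$ and $\ell'$ near $b$. So we can fix $\kappa\in(0,1/4)$, depending only on $\lambda$, such that $\|s\|,\|t\|\le1/2$ on the respective balls of radius $\kappa r$ around $a$ and $b$. On these balls $s$ and $t$ are $C/r$-Lipschitz.

**Step 3: a partition of unity on pairs.** Let $\theta_{a,b}(x)=(1-\|x-a\|/(\kappa r))_+$. For $x\ne y$, the integral
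$$\iint\theta_{a,b}(x)\,\theta_{b,a}(y)\,\frac{da\,db}{\|a-b\|^{2d}}$$
is positive and finite, since $r/2\le\|x-y\|\le3r/2$ on the support of the integrand. It is invariant under similarities, so it equals a constant $c_0>0$.

Let $\nu$ be the measure $c_0^{-1}r^{-2d}\,da\,db$ restricted to $2^{-J-1}\le r\le2$. Then $\int\theta_{a,b}(x)\theta_{b,a}(y)\,d\nu=1$ for distinct $x,y\in X$, and the integral is zero for $x=y$. Integrating first in $a$ with $w=b-a$ fixed gives, for every $x$,
$$\nu\{\theta_{a,b}(x)>0\}\le C\int_{2^{-J-1}\le\|w\|\le2}\|w\|^{-d}\,dw\le CJ .\tag{3}$$

**Step 4: the features.** Define nonnegative elements of $L^2(\nu\otimes\mathbb P)$ by
$$u(x)=\sqrt{D_0}\,\theta_{a,b}(x)\,U(s(x)),\qquad v(y)=\sqrt{D_0}\,\theta_{b,a}(y)\,V(t(y)),$$
with value zero outside the corresponding ball. Here $D_0$, $s$ and $t$ depend on $(a,b)$. Steps 1–3 give $\langle u(x),v(y)\rangle=D(x,y)$ on $X\times X$.

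For fixed $(a,b)$, the map $x\mapsto u(x)$ is $C$-Lipschitz into $L^2(\mathbb P)$. The difference $u(x)-u(x')$ vanishes unless $\theta_{a,b}$ is positive at $x$ or $x'$. By Eq. (3),
$$\|u(x)-u(x')\|^2\le CJ\|x-x'\|^2,$$
and the same holds for $v$.

Finally, the Gram matrix of the $2|X|$ functions $u(x),v(y)$ is an integral of matrices $pp^\top$ with $p\ge0$. Finite sums of such matrices form a closed convex cone, by Carathéodory's theorem and compactness of the trace-one section. So the Gram matrix is such a finite sum. This gives finite-dimensional nonnegative vectors with the same inner products, and hence the same distances. ∎

### A.3 Proof of Lemma 3

Consider a grid of cubes of side $\delta=2^{-j}$, where $j\ge0$, with an arbitrary offset. For a cube $P$ let $p_P(x)=\operatorname{dist}(x,\mathbb R^d\setminus P)$. We first show that for all vectors $e_P\in\mathbb R^m$ of norm at most one,
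$$\mathrm{id}\to_{j+d+2}\frac1{\sqrt2}\sum_Pp_P\,e_P .\tag{4}$$

**Step 1: one coordinate.** The pair $(t_+,t_-)$ is an orthogonal image of $(t,|t|)/\sqrt2$. So one nonexpansive layer splits $t\in[0,\ell]$ into $\min(t,\ell/2)$ and $(t-\ell/2)_+$.

The range of a coordinate $x_i$ on $X$ is covered by $2^{j+1}$ consecutive grid intervals, with left endpoints $c_k$. After $j+1$ rounds of splitting we have all the slices $s_k=\min\{(x_i-c_k)_+,\delta\}$. One more layer gives the tents $\delta/2-|s_k-\delta/2|$. The vector of tents is *one-hot*: it is nonnegative and has at most one nonzero entry at each point.

**Step 2: combining coordinates.** Let $w,w'$ be one-hot. With independent uniform signs $\omega_k,\omega'_l$, put $a=\sum_k\omega_kw_k$ and $b=\sum_l\omega'_lw'_l$. We regard functions of the signs as Euclidean vectors, with entries weighted by the square roots of the probabilities.

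The map $(w,w')\mapsto(a+b,a-b)/\sqrt2$ is a linear isometry. Taking absolute values, and then the difference of the two blocks divided by $\sqrt2$, gives
$$\tfrac12\big(|a+b|-|a-b|\big)=\sum_{k,l}\omega_k\omega'_l\min(w_k,w'_l).$$
The functions $\omega_k\omega'_l$ are orthonormal, so $(w,w')\to_1(\min(w_k,w'_l))_{k,l}$, which is again one-hot. After $d-1$ such layers we have $(p_P)_P$.

**Step 3: attaching the vectors.** The linear map
$$(p_P)_P\mapsto\sum_P\omega_P\,p_P\,\big((e_P)_+,(e_P)_-\big)$$
has norm at most one. Its input is one-hot, so the absolute value removes the signs. Averaging over the signs and taking the difference of the blocks divided by $\sqrt2$ proves Eq. (4).

**Step 4: averaging over offsets.** Let $p$ be the function $p_P$ of the cube centered at the origin. Then $\int p=c_d\delta^{d+1}$ with $c_d>0$. Put $K_j=p/\int p$.

Let $g$ be continuous, with $\|g\|\le2\sqrt d\,\delta$ at the center of every cube of side $\delta$ that meets $X$. For these cubes take $e_P=g(\text{center of }P)/(2\sqrt d\,\delta)$, and average Eq. (4) over a uniform offset. A convex set in finite dimension contains the mean of every bounded random vector with values in it. So (R4) gives
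$$\mathrm{id}\to_{j+d+2}c'_d\,K_j*g,\qquad c'_d=c_d/(2\sqrt{2d}).\tag{5}$$

**Step 5: summing the scales.** Extend $\psi$ to $\mathbb R^d$ and let $n=J+d$. Put $\psi_{n+1}=\psi$ and $\psi_j=K_j*\psi_{j+1}$ for $j=n,\dots,0$. All these maps are 1-Lipschitz. Also $\|g-K_j*g\|\le\sqrt d\,2^{-j-1}$ for every 1-Lipschitz $g$. Fix $x_0\in X$ and write
$$\psi-\psi_1(x_0)=K_0*\big(\psi_1-\psi_1(x_0)\big)+\sum_{j=0}^{n-1}K_{j+1}*\big(\psi_{j+2}-K_j*\psi_{j+2}\big)+(\psi-\psi_n).$$

Eq. (5) applies to every term except the last. A cube of side $2^{-n}$ contains at most one point of $X$. For the last term, let $e_P$ be the value of $(\psi-\psi_n)/(2\sqrt d\,2^{-n})$ at that point, or zero if there is none. Averaging Eq. (4) gives $c'_d(\psi-\psi_n)$ on $X$.

By (R1) and (R4) we may average the $n+2$ terms and add a constant. This gives $\mathrm{id}\to_{n+d+2}c'_d\psi/(n+2)$. ∎

### A.4 Proof of Theorem 2

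Let $X$ be as in Section 3.2. Say that $\mathcal P(e,L)$ holds if $\mathrm{id}\to_L\sqrt e\,\psi$ for every 1-Lipschitz map $\psi$ from $X$ to any Euclidean space.

Assume $\mathcal P(e,L)$. Fix $\lambda\in(0,1)$ and $t\in(0,\lambda^2]$, and let $\psi$ be 1-Lipschitz. Apply Lemma 2 to $\lambda\psi$. The resulting $\Gamma=(u+v)/\sqrt8$ is $\sqrt{C_{d,\lambda}J}$-Lipschitz. Put
$$s=\Big\lceil\frac{t\,C_{d,\lambda}J}{(1-\lambda^2)e}\Big\rceil .$$
Using $\mathcal P(e,L)$ for the second arrow and Lemma 1 for the third, we get
$$\mathrm{id}\to_0\big(\sqrt t\,\mathrm{id},\sqrt{1-\lambda^2}\,\mathrm{id}\big)\to_L\big(\sqrt t\,\mathrm{id},\sqrt{t/s}\,\Gamma\big)\to_s\sqrt t\,\lambda\psi .$$
Therefore
$$\mathcal P(e,L)\ \Longrightarrow\ \mathcal P(t\lambda^2,L+s).\tag{6}$$

Lemma 3 gives $\mathcal P((C_dJ)^{-2},J+2d+2)$. While $e\le1/8$, apply Eq. (6) with $\lambda^2=1/2$ and $t=4e$. Each application doubles $e$ and adds $O_d(J)$ layers. After $O_d(\log J)$ applications we have $e>1/8$.

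One more application, with $t=\lambda^2=1/B$, gives $\mathcal P(B^{-2},L)$ with $L=O_{d,B}(J\log J)$. Multiplying the last affine map by $B$, we interpolate every 1-Lipschitz map on $X$ with budget at most $B$.

Scaling inputs and outputs by the same factor preserves depth and budget, so the conclusion applies to grids in $[0,1]^d$. Choose a grid that is an $\varepsilon/(1+B)$-net, with $J=O_{d,B}(\log\frac1\varepsilon)$. The interpolating network is $B$-Lipschitz, so its error on the cube is at most $\varepsilon$. ∎

### A.5 Proof of Theorem 3

The inequality for $E$ holds term by term. To treat $S$, define
$$\tau(s,t)=\sqrt{(t-s)^2-(h(t)-h(s))^2}.$$
For $s\le t$, this is the geometric mean of the increments of the nondecreasing functions $\mathrm{id}+h$ and $\mathrm{id}-h$. By the Cauchy–Schwarz inequality, $\tau$ is *superadditive*: its sum over nonoverlapping subintervals of an interval is at most its value on that interval.

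Put $f_0=f(\cdot,0)$ and $E_0=\int_0^1f_0'^2$. For a window $I=[\alpha,\beta]$ of level at most $J+1$, set
$$E_I=\int_If_0'^2,\qquad a_I=\frac{f_0(\beta)-f_0(\alpha)}{|I|},\qquad\tau_I=\tau(f_0(\alpha),f_0(\beta)),\qquad\kappa_I=\frac{\tau_I}{|I|}.$$
Then $0\le\kappa_I\le|a_I|\le\sqrt{E_I/|I|}$.

A window of level at most $J$ has $J^3$ *children* $I'$ at the next level. Define
$$V_I=\sum_{I'}|I'|(a_{I'}-a_I)^2,\qquad d_I=\tau_I-\sum_{I'}\tau_{I'} .$$
Since $a_I$ is the mean of the $a_{I'}$, the $V_I$ telescope, and $\sum_IV_I\le E_0$. All sums over $I$ run over levels $1,\dots,J$.

**Step 1: one window.** Fix a window $I$ of level $j\le J$. Call $z_0,\dots,z_J,f_0(\alpha),f_0(\beta)$ the *nodes*. Define $k$ on the nodes by summing $\tau$ over consecutive nodes in increasing order. The planar map $\gamma=(h,k)$ preserves the distance between consecutive nodes, so it is 1-Lipschitz on the nodes.

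The form $S_I$ depends only on the values at the $J+1$ sample points and is nonnegative. Therefore
$$S_I(h\circ f)\le S_I(\gamma\circ f)\le S_I(f)+\frac{(z_J-z_0)^2-\|\gamma(z_J)-\gamma(z_0)\|^2}{|I|}.\tag{7}$$
Set
$$P=|f_0(\beta)-f_0(\alpha)|,\qquad G=\|\gamma(f_0(\beta))-\gamma(f_0(\alpha))\|\le P,\qquad q=|z_0-f_0(\alpha)|+|z_J-f_0(\beta)|.$$
We have $|z_J-z_0|\le P+q$ and $\|\gamma(z_J)-\gamma(z_0)\|\ge G-q$. So the numerator in Eq. (7) is at most $P^2-G^2+4Pq+q^2$.

Let $\Psi_I=|k(f_0(\beta))-k(f_0(\alpha))|$. Then
$$P^2-G^2=\tau_I^2-\Psi_I^2\le2\tau_I(\tau_I-\Psi_I).$$
Moreover, $P^2\le|I|E_I$ and $q^2\le8|I|T_I(f)/J^2$. Substituting these bounds and using $J\ge2$ gives
$$S_I(h\circ f)-S_I(f)\le2\kappa_I(\tau_I-\Psi_I)+\frac{10}J\big(E_I+T_I(f)\big).\tag{8}$$

**Step 2: comparing nodes with children.** Suppose $a_I>0$. The case $a_I<0$ follows by replacing $f$ with $-f$ and $h(t)$ with $h(-t)$.

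Let $b_0,\dots,b_{J^3}$ be the values of $f_0$ at the endpoints of the children. Call the $i$-th child *clean* if
$$\max_{l\le i-1}b_l=b_{i-1}<b_i=\min_{l\ge i}b_l .$$
The ranges $[b_{i-1},b_i]$ of the clean children do not overlap, and they lie in $[f_0(\alpha),f_0(\beta)]$.

An unclean child either has a nonpositive increment or is adjacent to a run of children with negative total increment. On a run with nonpositive total increment, the mean of $(a_{I'}-a_I)^2$ is at least $a_I^2$. Adding one child at most doubles the length of a run. So every unclean child lies in a block of consecutive children on which this mean is at least $a_I^2/2$.

A minimal cover of the unclean children by such blocks covers no child more than twice. Their total length $\ell$ is therefore at most $4V_I/a_I^2$. By Cauchy–Schwarz,
$$\sum_{I'\text{ unclean}}\tau_{I'}\le\sum_{I'\text{ unclean}}|I'||a_{I'}|\le|a_I|\,\ell+\sqrt{\ell V_I}\le\frac{6V_I}{|a_I|}.$$
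Superadditivity over the clean children now gives
$$d_I\ge-6V_I/|a_I| .\tag{9}$$

At most $J+1$ clean children have a node in the interior of their range. By Cauchy–Schwarz, their values $\tau_{I'}$ sum to at most
$$\sqrt{(J+1)J^{-3}|I|E_I}\le\sqrt{2|I|E_I}/J .$$
The range of every other clean child lies between two consecutive nodes. Superadditivity then gives
$$\tau_I-\Psi_I\le d_I+\frac{6V_I}{|a_I|}+\frac{\sqrt{2|I|E_I}}J .$$
Multiplying by $2\kappa_I$, we obtain
$$2\kappa_I(\tau_I-\Psi_I)\le2\kappa_Id_I+12V_I+3E_I/J .$$
This also holds when $a_I=0$, because then $\kappa_I=0$.

Insert this bound into Eq. (8) and sum over $I$, using $\sum_IE_I=JE_0$. The result is
$$S(h\circ f)-S(f)\le2Y+15E_0+10E(f),\qquad Y:=\sum_I\kappa_Id_I .\tag{10}$$

**Step 3: summing over levels.** Let $a_j$ and $\kappa_j$ be the step functions on $[0,1]$ with values $a_I$ and $\kappa_I$ on the windows of level $j$. Then
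$$Y=\sum_{j=1}^J\int\kappa_j(\kappa_j-\kappa_{j+1}),\qquad Z:=\sum_I|a_I|d_I=\sum_{j=1}^J\int|a_j|(\kappa_j-\kappa_{j+1}).$$
Eq. (9) and $0\le\kappa_I\le|a_I|$ give $(|a_I|-\kappa_I)d_I\ge-6V_I$. Hence $Y\le Z+6E_0$.

To bound $Z$, write
$$|a_j|(\kappa_j-\kappa_{j+1})=\big(|a_j|\kappa_j-|a_{j+1}|\kappa_{j+1}\big)+\big(|a_{j+1}|-|a_j|\big)\kappa_j+\big(|a_{j+1}|-|a_j|\big)(\kappa_{j+1}-\kappa_j).$$
We integrate each of the three terms and sum over $j$.

- The first term telescopes and contributes at most $\int a_1^2\le E_0$.
- For $a>0$ and real $t$, we have $|t|-t\le(t-a)^2/(2a)$. Since $a_{j+1}$ has mean $a_I$ on $I$, this and the symmetric inequality for $a<0$ bound the integral of the second term over $I$ by $V_I/2$. The term vanishes when $a_I=0$. Its total contribution is at most $E_0/2$.
- The third term is at most $(a_{j+1}-a_j)^2+\frac14(\kappa_{j+1}-\kappa_j)^2$. Moreover,
$$\sum_{j=1}^J\int(\kappa_{j+1}-\kappa_j)^2=\int\kappa_{J+1}^2-\int\kappa_1^2+2Y\le E_0+2Y .$$
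So this term contributes at most $\frac54E_0+\frac12Y$.

Thus $Z\le\frac{11}4E_0+\frac12Y$. Together with $Y\le Z+6E_0$, this gives $2Y\le35E_0$. Since $E_0\le E(f)$, Eq. (10) yields $S(h\circ f)-S(f)\le60E(f)$. ∎
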